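\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Leb}{\operatorname{Leb}}

\title{A Short Proof of the Efficiency of\\ Differentially Private Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction (CP) turns a point predictor into a prediction interval, and differential privacy (DP) limits what that interval reveals about the data. Wu et al.\ (2026) combined the two in Differentially Private Conformal Prediction (DPCP) and showed that its interval approaches a non-private oracle interval. We give a short, self-contained proof of this efficiency theorem. The rate $\varepsilon+\log n/(n\varepsilon)$ that governs the theorem is never smaller than $2\sqrt{\log n/n}$, so it already absorbs the sampling error of a quantile. It therefore suffices to trap the radii of both intervals between two population quantiles, which takes two binomial tail bounds. No intermediate predictor and no distribution theory for order statistics is needed. The proof also lowers the failure probability, allows ties, and requires only one of the two score sequences to be approximately i.i.d.
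\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictions made from sensitive records should come with a measure of uncertainty, and they should not expose the records. Conformal prediction (CP) meets the first requirement by calibrating a prediction set on observed errors \citep{vovk,lei}. Differential privacy (DP) meets the second by bounding the influence of each record on the output \citep{dwork}. \citet{angelopoulos} combined them by privatizing the calibration step of split CP. More recently, \citet{cho} and \citet{wu} proposed private procedures that use the whole sample for both training and calibration.

\citet{wu} prove three guarantees for their procedure, Differentially Private Conformal Prediction (DPCP). Privacy follows in a few lines from composition, and coverage follows in a few lines from two assumed inequalities. The substantial result, and the subject of this paper, is the efficiency theorem of their Section~4.3. It bounds the symmetric difference between the DPCP interval and an oracle interval that uses the test response and adds no noise.

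The only proof of this theorem that we know is the original one. It first establishes a separate efficiency theorem for an intermediate predictor, differential CP, and then compares that predictor with DPCP. Three gaps between order statistics arise: one from the extra observation, one from the shifted quantile level, and one from the random rank selected by the private mechanism. Each is converted into spacings of uniform order statistics and transferred back in total variation. The estimates use the Beta law of the spacings, Cantelli's inequality, and conditioning on the selected rank.

We show that none of these gaps has to be analyzed. With $n$ observations and privacy budget $\varepsilon$, the theorem permits an error in the quantile level of order
\begin{equation}
\label{eq:key}
r_n:=\varepsilon+\frac{\log n}{n\varepsilon}\;\ge\;2\sqrt{\frac{\log n}{n}},
\end{equation}
where the inequality is that of the arithmetic and geometric means. Whatever the budget, nothing is lost by comparing empirical quantiles with population quantiles. This observation has the following consequences.

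\begin{itemize}
\item The efficiency theorem has a direct proof. One event, which concerns the number of scores on one side of each of two fixed points, locates both radii at once. The only result we import is Hoeffding's inequality for a binomial variable.

\item The conclusion is stronger. For $\varepsilon=\Theta(n^{-\eta})$, the terms $n^{\eta-1}+1/(n^\eta\log n)$ in the failure probability become $n^{-A}$ for any fixed $A$. The total variation error is paid once instead of three times.

\item The hypotheses are weaker. Only one score sequence has to be approximately i.i.d., and the budget need not be a power of $n$.
\end{itemize}

The individual tools are standard. Bounding a sample quantile through binomial counts is classical \citep[Section~2.3]{serfling}. The closest arguments in CP compare non-private intervals with population oracles \citep{lei,yang,lebars}, the last two under a local H\"older condition like the one used here. \citet{lalanne} study private quantiles as estimators of population quantiles. The stability estimate below goes back to \citet{bousquet} and \citet{chaudhuri}, and \citet{ndiaye} uses stability to control conformal scores. The accuracy estimate for the exponential mechanism is due to \citet{mcsherry}. \citet{wu} also use these two estimates, and we prove both where they are needed. Our contribution is to notice that \eqref{eq:key} makes the population comparison sufficient for the full theorem.

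Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:dpcp} recalls the two intervals. Section~\ref{sec:theory} states the results and matches their hypotheses with the original ones. Section~\ref{sec:discussion} discusses the scope of the argument. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:necessity} shows that two conditions left implicit in the original statement cannot be omitted.

\section{Preliminaries}
\label{sec:prelim}

We collect the notions we need from CP in Section~\ref{sec:quantiles} and from DP in Section~\ref{sec:dp}.

\subsection{Conformal Scores and Quantiles}
\label{sec:quantiles}

Fix a miscoverage level $\alpha\in(0,1)$. The radius of a conformal interval is a threshold that roughly a fraction $\alpha$ of the scores exceed. The following definition measures this by counts, so that ties need no special treatment.

\begin{definition}
\label{def:quantile}
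A number $q$ is an \emph{$s$-approximate quantile} of $(x_1,\ldots,x_n)$ if
\[
|\{i:x_i<q\}|\le n(1-\alpha+s)
\qquad\text{and}\qquad
|\{i:x_i>q\}|\le n(\alpha+s).
\]
\end{definition}

\begin{definition}[\citealp{wu}]
A random sequence is \emph{$\xi_{TV}$-approximately i.i.d.} with distribution function $F$ if every event has probability within $\xi_{TV}$ of its probability under i.i.d.\ sampling from $F$.
\end{definition}

Write $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. For $S\sim F$, continuous or not,
\begin{equation}
\label{eq:inverse}
\Pr\bigl(S\le F^{-1}(p)\bigr)\ge p,
\qquad
\Pr\bigl(S\ge F^{-1}(p)\bigr)\ge 1-p.
\end{equation}
We use the inequality of \citet{hoeffding} in the form
\begin{equation}
\label{eq:hoeffding}
\Pr\bigl(\mathrm{Bin}(n,p)\le n(p-s)\bigr)\le e^{-2ns^2},\qquad s>0.
\end{equation}

\subsection{Differential Privacy}
\label{sec:dp}

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\Pr(\mathcal A(\mathcal D')\in E)+\delta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. DPCP is built from two standard mechanisms \citep{dwork}. The Gaussian mechanism adds normal noise to a statistic. The exponential mechanism draws a candidate with probability exponentially decreasing in a penalty. Our proof uses only their sampling rules, which are given next.

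\section{Differentially Private Conformal Prediction}
\label{sec:dpcp}

This section recalls the construction of \citet{wu} in the setting of their efficiency theorem.

\subsection{Problem Setup}

Let $(X_i,Y_i)$, $i\le n$, be the training data, and let $(X_{n+1},Y_{n+1})$ be the test point. For a real-valued model $\mu(\cdot;\vartheta)$ with $\vartheta\in\mathbb R^d$, a loss $\ell$ and a regularizer $\Omega$, put
\[
f_i(\vartheta)=\ell\bigl(Y_i,\mu(X_i;\vartheta)\bigr),\qquad
J_n=\frac1n\sum_{i=1}^n f_i+\Omega,\qquad
J_{n+1}=J_n+\frac1n f_{n+1}.
\]
Let $\hat\vartheta^{(n)}$ and $\hat\vartheta^{(n+1)}$ minimize $J_n$ and $J_{n+1}$, respectively.

\begin{assumption}
\label{as:erm}
The objective $J_n$ is $\lambda$-strongly convex. For every $(x,y)$, the map $\vartheta\mapsto\mu(x;\vartheta)$ is $L$-Lipschitz and the map $\vartheta\mapsto\ell(y,\mu(x;\vartheta))$ is $\rho L$-Lipschitz.
\end{assumption}

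Training spends the budget $(\varepsilon_1,\delta)$ and releases
\[
\widetilde\vartheta^{(n)}=\hat\vartheta^{(n)}+\sigma G,\qquad
\sigma=\frac{\tau\sqrt{2\log(1.25/\delta)}}{\varepsilon_1},\qquad
\tau=\frac{2\rho L}{\lambda n},
\]
where $G\sim\mathcal N(0,I_d)$ is independent of the data. The \emph{private scores} and the \emph{oracle scores} are
\[
R_i^{(n)}=|Y_i-\mu(X_i;\widetilde\vartheta^{(n)})|\quad(i\le n),
\qquad
R_i^{(n+1)}=|Y_i-\mu(X_i;\hat\vartheta^{(n+1)})|\quad(i\le n+1).
\]

\subsection{Private and Oracle Prediction Sets}

Calibration spends the budget $\varepsilon_2$. It uses the penalty of \citet{angelopoulos}, which extends the private median of \citet{feldman}:
\[
w(e)=\max\left\{\frac{|\{i:R_i^{(n)}<e\}|}{1-\alpha_0},\ \frac{|\{i:R_i^{(n)}>e\}|}{\alpha_0}\right\},
\qquad
\alpha_0=e^{-\varepsilon_1}(\alpha-\delta)-\frac{2}{n\varepsilon_2}.
\]
Let $\Delta=\max\{1/\alpha_0,1/(1-\alpha_0)\}$. Given the data and $G$, the radius $\hat q$ is drawn from candidates $e_1,\ldots,e_M$ with probabilities proportional to $\exp\{-\varepsilon_2w(e_j)/(2\Delta)\}$.

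The oracle radius $q^o$ is the $k$-th smallest oracle score, where $k=\lceil(1-\alpha)(n+1)\rceil$. The two intervals are
\[
C_\alpha^{dp}(x)=\{y:|y-\mu(x;\widetilde\vartheta^{(n)})|\le\hat q\},
\qquad
C_\alpha^{o}(x)=\{y:|y-\mu(x;\hat\vartheta^{(n+1)})|\le q^o\}.
\]

\section{Theoretical Guarantees}
\label{sec:theory}

We first state the efficiency bound and then compare its hypotheses with those of \citet{wu}. Throughout, $\Leb$ denotes Lebesgue measure and $X$ is any covariate value, fixed or random.

\subsection{Efficiency Analysis}

Two further assumptions concern the scores and the grid of candidates.

\begin{assumption}
\label{as:scores}
At least one of the two score sequences is $\xi_{TV}$-approximately i.i.d.\ with a distribution function $F$ that satisfies
\[
|F^{-1}(p)-F^{-1}(p')|\le h|p-p'|^\gamma
\qquad\text{for all }p,p'\in[1-\alpha-s_0,\,1-\alpha+s_0].
\]
\end{assumption}

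\begin{assumption}[Rank-based grid]
\label{as:grid}
There are $M=O(n)$ candidates. One of them, $e^*$, has at most $(1-\alpha_0)n+K$ private scores strictly below it and at most $\alpha_0n+K$ strictly above it.
\end{assumption}

The positive constants $\alpha,d,\lambda,\rho,L,h,\gamma,s_0,K$ are fixed, while $\varepsilon,\delta,F,\xi_{TV}$ may vary with $n$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:erm}--\ref{as:grid} hold, with $\varepsilon_1=\varepsilon_2=\varepsilon/2$, $\delta=O(n^{-1})$ and $r_n\to0$. For every $A>0$ there is a constant $C$ such that, for all large $n$ and all $u>0$,
\[
\Pr\Bigl(\Leb\bigl(C_\alpha^o(X)\triangle C_\alpha^{dp}(X)\bigr)>Cr_n^\gamma+12L\sigma u\Bigr)
\le 3n^{-A}+c_d\,e^{-u^2}+\xi_{TV},
\]
where $c_d$ depends only on $d$.
\end{theorem}

The term $Cr_n^\gamma$ is the cost of calibration, and $12L\sigma u$ is the cost of the training noise. A substitution gives the original statement.

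\begin{corollary}[Efficiency theorem of \citealp{wu}]
\label{cor:wu}
Let Assumptions~\ref{as:erm}--\ref{as:grid} hold, with $\delta=O(n^{-1})$ and $\log(1/\delta)=O(\log n)$. Let $\varepsilon_1=\varepsilon_2=\varepsilon/2$, where $\varepsilon=\Theta(n^{-\eta})$ and $\eta\in(0,1)$. Then, uniformly in $t>0$,
\begin{multline}
\label{eq:wu}
\Pr\left(\Leb\bigl(C_\alpha^o(X)\triangle C_\alpha^{dp}(X)\bigr)>
O\left(\Bigl(\frac1{n^\eta}+\frac{\log n}{n^{1-\eta}}\Bigr)^{\gamma}+t\right)\right)\\
\le O\left(\frac1{n^{1-\eta}}+\frac1{n^\eta\log n}+\exp\Bigl(-\frac{n^{2-2\eta}t^2}{\log n}\Bigr)\right)+3\xi_{TV}.
\end{multline}
\end{corollary}

Fitted residuals are dependent, so $\xi_{TV}$ may be hard to bound. For i.i.d.\ data, the same proof replaces it by an ordinary estimation error.

\begin{corollary}
\label{cor:iid}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:scores} by the following condition: the data are i.i.d., and for some deterministic $\vartheta^*$ the distribution function of $|Y_1-\mu(X_1;\vartheta^*)|$ satisfies the same H\"older bound. Then, with probability at least $1-3n^{-A}-c_de^{-u^2}$,
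\[
\Leb\bigl(C_\alpha^o(X)\triangle C_\alpha^{dp}(X)\bigr)
\le Cr_n^\gamma+12L\sigma u+6L\|\hat\vartheta^{(n)}-\vartheta^*\|_2.
\]
\end{corollary}

\subsection{Comparison of the Assumptions}

Assumption~\ref{as:scores} is weaker than its counterpart in \citet{wu}, who impose it on both sequences with a common $F$. Assumption~\ref{as:grid} spells out the property of a rank-based grid that their proof invokes: some candidate has rank within $O(1)$ of $(1-\alpha_0)n$. The grid of all private scores satisfies it with $K=1$.

Two conditions of Corollary~\ref{cor:wu} are used in the original proof but are not listed in the original statement. They are $\log(1/\delta)=O(\log n)$ and the $L$-Lipschitz continuity of $\mu$, which enter in Steps~1 and~2 of the efficiency proof for differential CP \citep[Appendix~A.2]{wu}. Appendix~\ref{app:necessity} shows that \eqref{eq:wu} is false if either is dropped, so they must be read as part of the statement. Theorem~\ref{thm:main} keeps $\sigma$ explicit and needs no lower bound on $\delta$.

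\begin{remark}
These results concern accuracy only. The usual privacy proof for the exponential mechanism needs a public grid, which a grid of observed scores is not. Our proof uses the grid only through $M=O(n)$ and $\min_jw(e_j)\le n(1+K'r_n)$ for a constant $K'$. It therefore also applies to a public grid, once the probability that this inequality fails is added to the bound.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The two parts of the privacy budget act in opposite directions. A large $\varepsilon_1$ shifts the quantile level, and a small $\varepsilon_2$ blurs the selected rank. When the budgets are equal, the larger of the two allowances in $r_n$ dominates the sampling error of a quantile. This is why the efficiency theorem does not depend on the fine structure of order statistics.

That structure can matter for other questions. With a strongly unbalanced budget, or with the non-private calibration of differential CP, two empirical quantiles can be much closer to each other than to the population quantile. The spacing method of \citet{wu} addresses that finer scale, and our argument does not. It would also be useful to have a version of Theorem~\ref{thm:main} for non-convex training. Only the comparison of the two fitted models would have to change.

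\appendix

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Take $n$ large. By \eqref{eq:key} we have $1/n\le r_n$, and therefore
\[
|\alpha_0-\alpha|\le\varepsilon_1+\delta+\frac{2}{n\varepsilon_2}=O(r_n),
\qquad \Delta=O(1).
\]
All implied constants are deterministic and independent of $u$.

\medskip\noindent\textbf{Step 1: The two fits are close.}
Let $v=\|\hat\vartheta^{(n+1)}-\hat\vartheta^{(n)}\|_2$. Strong convexity and the optimality of the two minimizers give
\[
\frac\lambda2v^2
\le J_n(\hat\vartheta^{(n+1)})-J_n(\hat\vartheta^{(n)})
\le\frac{f_{n+1}(\hat\vartheta^{(n)})-f_{n+1}(\hat\vartheta^{(n+1)})}{n}
\le\frac{\rho Lv}{n},
\]
so $v\le\tau\le\sigma$. Hence the centers of the two intervals differ by at most $D:=L\sigma(1+\|G\|_2)$ at every covariate value. It follows that $|R_i^{(n)}-R_i^{(n+1)}|\le D$ for all $i\le n$.

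\medskip\noindent\textbf{Step 2: Both radii are approximate quantiles.}
At most $(1-\alpha)(n+1)$ oracle scores lie strictly below $q^o$, and at most $\alpha(n+1)$ lie strictly above it. Thus $q^o$ is a $(1/n)$-approximate quantile of the first $n$ oracle scores.

A candidate whose penalty exceeds $w(e^*)$ by more than $2\Delta\log(Mn^A)/\varepsilon_2$ has at most $1/(Mn^A)$ times the selection probability of $e^*$. Also $w(e^*)\le n+K\Delta$. Summing over the candidates shows that, outside an event of probability at most $n^{-A}$,
\[
w(\hat q)\le n+K\Delta+\frac{2\Delta\log(Mn^A)}{\varepsilon_2}=n\bigl(1+O(r_n)\bigr).
\]
By the definition of $w$, at most $(1-\alpha_0)w(\hat q)$ private scores lie strictly below $\hat q$, and at most $\alpha_0w(\hat q)$ lie strictly above it. So, outside that event, each radius is an $s$-approximate quantile of its own $n$ scores, where $s=cr_n$ for a large enough constant $c\ge\sqrt A$.

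\medskip\noindent\textbf{Step 3: Two counts trap both radii.}
Put $a=F^{-1}(1-\alpha-2s)$ and $b=F^{-1}(1-\alpha+2s)$. Since $2s\le s_0$, we have $b-a\le h(4s)^\gamma$. Let $S_1,\ldots,S_n$ be the first $n$ terms of the approximately i.i.d.\ sequence. By \eqref{eq:inverse} and \eqref{eq:hoeffding}, the event
\begin{equation}
\label{eq:counts}
|\{i:S_i\le b\}|>n(1-\alpha+s)
\qquad\text{and}\qquad
|\{i:S_i\ge a\}|>n(\alpha+s)
\end{equation}
fails with probability at most $2e^{-2ns^2}+\xi_{TV}$. By \eqref{eq:key}, this is at most $2n^{-A}+\xi_{TV}$.

Both score vectors are within $D$ of $(S_i)$ in every coordinate. On the event \eqref{eq:counts}, a number larger than $b+D$ therefore has too many scores below it to be an $s$-approximate quantile of either vector. Likewise, a number smaller than $a-D$ has too many scores above it. Hence $q^o$ and $\hat q$ both lie in $[a-D,\,b+D]$.

\medskip\noindent\textbf{Step 4: Conclusion.}
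The radii differ by at most $b-a+2D$, and the centers by at most $D$. The symmetric difference is covered by the gap between the left endpoints and the gap between the right endpoints. So, with probability at least $1-3n^{-A}-\xi_{TV}$,
\begin{equation}
\label{eq:final}
\Leb\bigl(C_\alpha^o(X)\triangle C_\alpha^{dp}(X)\bigr)\le 2h(4cr_n)^\gamma+6D.
\end{equation}
Finally, Markov's inequality gives $\Pr(D>2L\sigma u)\le c_de^{-u^2}$, where $c_d=\mathbb E\,e^{(1+\|G\|_2)^2/4}<\infty$.
\hfill$\square$

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor:wu}.}
Here $r_n=\Theta(n^{-\eta}+n^{\eta-1}\log n)\to0$ and $\sigma=O(n^{\eta-1}\sqrt{\log n})$. Apply Theorem~\ref{thm:main} with $A=1$ and $u=tn^{1-\eta}/\sqrt{\log n}$, so that $\sigma u=O(t)$.
\hfill$\square$

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor:iid}.}
In Step~3, take $S_i=|Y_i-\mu(X_i;\vartheta^*)|$. These variables are exactly i.i.d., and both score vectors are within $D'=D+L\|\hat\vartheta^{(n)}-\vartheta^*\|_2$ of them in every coordinate. Hence \eqref{eq:final} holds with $D'$ in place of $D$ and with $\xi_{TV}=0$. The tail bound for $D$ is unchanged.
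\hfill$\square$

\section{Necessity of the Two Implicit Conditions}
\label{app:necessity}

This appendix is not used in the proofs above. It shows that \eqref{eq:wu} can fail without the condition $\log(1/\delta)=O(\log n)$, and also without the Lipschitz continuity of $\mu$.

Let the $Y_i$ be i.i.d.\ standard normal. Take $d=\lambda=\rho=L=1$, $\ell\equiv0$, $\Omega(\vartheta)=\vartheta^2/2$ and $\varepsilon=n^{-1/2}$, and use the grid of all private scores. Let $\mu(x;\vartheta)=g(\vartheta)$, with either
\[
\text{(a)}\quad g(\vartheta)=\vartheta,\ \ \delta=\exp(-n^{1/3}),
\qquad\text{or}\qquad
\text{(b)}\quad g(\vartheta)=|\vartheta|^{2/3},\ \ \delta=1/n.
\]
Case (a) violates only the first condition, and case (b) only the second. Both minimizers equal zero. The oracle scores $|Y_i|$ are therefore i.i.d.\ with the half-normal distribution function $F$, and we may take $\gamma=1$. The private center is $V=g(\sigma G)$, where $\sigma=4\sqrt{2\log(1.25/\delta)/n}$. In both cases $nV^4\to0$ and $n^{2/5}|V|\to\infty$ in probability.

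The private scores are also approximately i.i.d.\ from $F$, as \citet{wu} require. Given $V=v$, they are independent, and each has density $e^{-v^2/2}\cosh(vy)$ with respect to the half-normal law. The second moment of this density under that law is $\cosh(v^2)\le e^{v^4/2}$. By the Cauchy--Schwarz inequality, we may take
\[
\xi_{TV}=\mathbb E\min\Bigl\{1,\bigl(e^{nV^4/2}-1\bigr)^{1/2}\Bigr\}\longrightarrow0.
\]

The symmetric difference of $[-q^o,q^o]$ and $[V-\hat q,V+\hat q]$ has measure at least $\min\{|V|,2q^o\}$. To see this, suppose $V\ge0$, and compare right endpoints if $\hat q\ge q^o$ and left endpoints otherwise. Moreover, $q^o\to F^{-1}(1-\alpha)>0$ in probability. With $\eta=1/2$ and $t=n^{-2/5}$, the left side of \eqref{eq:wu} thus tends to one and the right side tends to zero, whatever the implied constants.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2022)]{angelopoulos}
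A.~N. Angelopoulos, S.~Bates, T.~Zrnic, and M.~I. Jordan.
Private prediction sets.
\emph{Harvard Data Science Review}, 4(2), 2022.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
Differentially private empirical risk minimization.
\emph{Journal of Machine Learning Research}, 12:1069--1109, 2011.

\bibitem[Cho and Awan(2026)]{cho}
Y.~H. Cho and J.~Awan.
Beyond data splitting: Full-data conformal prediction by differential privacy.
arXiv:2603.07522, 2026.

\bibitem[Dwork and Roth(2014)]{dwork}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Feldman and Steinke(2017)]{feldman}
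V.~Feldman and T.~Steinke.
Generalization for adaptively-chosen estimators via stable median.
arXiv:1706.05069, 2017.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Lalanne et~al.(2023)]{lalanne}
C.~Lalanne, A.~Garivier, and R.~Gribonval.
Private statistical estimation of many quantiles.
arXiv:2302.06943, 2023.

\bibitem[Le~Bars and Humbert(2025)]{lebars}
B.~Le~Bars and P.~Humbert.
On volume minimization in conformal regression.
arXiv:2502.09985, 2025.

\bibitem[Lei et~al.(2018)]{lei}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
Distribution-free predictive inference for regression.
\emph{Journal of the American Statistical Association}, 113(523):1094--1111, 2018.

\bibitem[McSherry and Talwar(2007)]{mcsherry}
F.~McSherry and K.~Talwar.
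Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, pages 94--103, 2007.

\bibitem[Ndiaye(2022)]{ndiaye}
E.~Ndiaye.
Stable conformal prediction sets.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2112.10224.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Wu et~al.(2026)]{wu}
J.~Wu, C.~Zhang, Z.~Cai, J.~Kong, B.~Jiang, L.~Kong, and L.~Kong.
Differentially private conformal prediction.
arXiv:2604.14621, 2026.

\bibitem[Yang and Kuchibhotla(2021)]{yang}
Y.~Yang and A.~K. Kuchibhotla.
Finite-sample efficient conformal prediction.
arXiv:2104.13871, 2021.

\end{thebibliography}

\end{document}
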